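\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{exa}[thm]{Example}

\newcommand{\db}{\mathbf{D}}
\newcommand{\var}{\mathsf{var}}
\newcommand{\Dom}{\mathsf{Dom}}
\newcommand{\cnt}{\mathsf{cnt}}
\newcommand{\sjf}{\mathsf{sf}}
\newcommand{\bigo}{\mathcal{O}}
\newcommand{\bigot}{\tilde{\mathcal{O}}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{Direct Access for Signed Join Queries\\ of Bounded Fractional Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given a join query $Q$ with positive and negated atoms, an order on its variables and a database $\db$, the direct access problem asks for a data structure that finds the answer of any given lexicographical rank. Capelli, Carmeli, Irwin and Salvati build such a structure in time about $|\db|^k$, where $k$ is the signed fractional hyperorder width of the order, but with an additional factor that is exponential in the number of atoms. They left open whether bounded $k$ suffices for polynomial combined complexity.

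We prove that it does: the preprocessing can be done in time $\bigot(|Q|^{\bigo(k^2)}|\db|^{k^2+k})$. When positive atoms have arity at most $r$, the same algorithm runs in time $\bigot(\poly(|Q|)(3^{r+1}|Q||\db|)^k)$, whatever the number and the arity of the negated atoms. For unrestricted arities and fixed $k$, it reaches every exponent above $k$ with a quasi-polynomial dependency on $Q$. The access time is polynomial in $|Q|$ and logarithmic in the size of the domain. We also settle a second question of the same authors: for a fixed signed join query in which no atom occurs with both signs, self-joins change the complexity of direct access by at most polylogarithmic factors. All results are unconditional.
\end{abstract}

\section{Introduction}

A \emph{direct access} structure for a query $Q$ and a database $\db$ behaves like the sorted array of the answers of $Q$ over $\db$. On input $\ell$, it returns the answer of rank $\ell$, or fails if there are fewer than $\ell$ answers. The notion goes back to Bagan, Durand, Grandjean and Olive~\cite{BDGO08}, and such a structure also allows one to count, enumerate and sample answers. Its cost has two parts: the \emph{preprocessing time} spent building it, and the \emph{access time} spent on one request. The aim is a polylogarithmic access time after a preprocessing that is much cheaper than listing the answers.

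For join queries without negation, Carmeli, Tziavelis, Gatterbauer, Kimelfeld and Riedewald~\cite{CTGKR23} studied which lexicographical orders allow quasilinear preprocessing. Bringmann, Carmeli and Mengel~\cite{BCM} handled every order, with logarithmic access time and a preprocessing exponent given by a fractional cover number. For \emph{signed} queries, where atoms may be negated, linear and quasilinear time evaluation was studied by Brault-Baron~\cite{BB13} and by Zhao, Fan, Ouyang and Koutris~\cite{ZFOK24}. Direct access for signed queries is due to Capelli and Irwin~\cite{CI24} and to Capelli, Carmeli, Irwin and Salvati~\cite{CCIS26}. The latter paper attaches two widths to a query and an order: the signed hyperorder width $h$ and its fractional version $k\leq h$. For a query with $m$ atoms, its main results \cite[Theorems~6.1 and~6.2]{CCIS26} give the preprocessing times
\begin{equation}\label{eq:old}
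  \bigot\big(\poly_h(|Q|)\cdot|\db|^{h}\big)
  \qquad\text{and}\qquad
  \bigot\big(2^{m}\poly(|Q|)\cdot|\db|^{k}\big),
\end{equation}
with access time $\bigo(\poly(|Q|)\log^3|D|\log\log|D|)$ on domain $D$. Since then, Frisk and Koutris~\cite{FK26} have obtained constant-delay enumeration after preprocessing time $\bigo(|\db|^k)$. They consider the query to be fixed, and their algorithm loops over subsets of negated atoms. To our knowledge, \eqref{eq:old} remains the best known for direct access on signed queries.

The width $h$ can be unbounded while $k$ is bounded, and then neither bound in \eqref{eq:old} is polynomial. Whether bounded $k$ implies polynomial combined complexity is left open in \cite[Sections~5.2 and~6]{CCIS26}. In this paper, we answer this question positively. We give a single algorithm, with access time $\bigo(\poly(|Q|)\log|D|)$, whose preprocessing time satisfies both bounds in \eqref{eq:old} and the three following ones (Theorem~\ref{thm:main}).
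\begin{itemize}
\item It is $\bigot(\poly(|Q|)\cdot(3^{r+1}|Q||\db|)^k)$ if positive atoms have arity at most $r\geq1$. For bounded $k$, we thus get the exponent $k$ together with a polynomial dependency on the query as soon as $r=\bigo(\log|Q|)$. This includes all queries whose atoms are all negated.
\item It is $\bigot(|Q|^{\bigo(k^2)}\cdot|\db|^{k^2+k})$ for every signed join query.
\item It is $\bigot(|Q|^{\bigo(k\varepsilon^{-2}\log|Q|)}\cdot|\db|^{(1+\varepsilon)k})$ for every signed join query and every $0<\varepsilon\leq1$.
\end{itemize}
We do not obtain the exponent $k$ with a polynomial dependency on the query when the arity of positive atoms is unrestricted. For a fixed query, the exponent remains $k$.

The conclusion of~\cite{CCIS26} also asks about \emph{self-joins}, that is, repeated relation symbols. A query containing both $R(\mathbf{x})$ and $\neg R(\mathbf{x})$ has no answer, and the question is whether self-joins can help in less obvious ways. We show that they cannot: every other fixed signed join query is equivalent, up to polylogarithmic factors, to its self-join free version (Theorem~\ref{thm:selfjoins}). This extends a theorem of~\cite{BCM} on positive queries. We state the result as a reduction because the lower bounds of \cite{BCM,CCIS26} assume the Zero-Clique Conjecture, which Alman and Vassilevska Williams have since refuted~\cite[Corollary~39]{AVW26}.

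\paragraph{Difference with previous work.}
Our algorithm is essentially that of~\cite{CCIS26}: exhaustive DPLL with component caching~\cite{SBBKP04}, run on the binary encoding of the database. We add a test which discards the branches that the positive atoms alone rule out. The better access time comes from a more careful implementation. The main novelty is in bounding the size of the cache. The analysis of~\cite{CCIS26} guesses a set of atoms and then applies the AGM bound~\cite{GM14,AGM13} to it. This costs a factor $2^m$, because a fractional cover may use many atoms. Instead, we construct a probability distribution on assignments that is good for all fractional covers at once, using the algorithm of Freund, Schapire, Singer and Warmuth for combining specialists~\cite{FSSW97}. We then associate with the cache entries pairwise disjoint events of large probability. Positive atoms of large arity require a further argument, which uses a tree decomposition of the positive part of the query.

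\paragraph{Organisation of the paper.}
Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:algo} describes the algorithm and expresses its cost in terms of the number of residual queries it meets. Section~\ref{sec:count} bounds this number, and Section~\ref{sec:results} derives the main theorem. Self-joins are treated in Section~\ref{sec:selfjoins}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation and model of computation.}
We write $[n]=\{1,\dots,n\}$. A \emph{tuple} is a mapping from a set of variables to values, and $\tau|_W$ is the restriction of $\tau$ to $W$. The symbol $\poly$ denotes a fixed polynomial, $\poly_h$ denotes a polynomial depending on $h$, and $\bigot$ hides a fixed power of $\log|\db|$. We use a unit-cost RAM in which a word holds a domain value or an address.

\paragraph{Queries.}
A \emph{signed join query} $Q$ is a conjunction of \emph{positive atoms} $R(\mathbf{x})$ and \emph{negative atoms} $\neg R(\mathbf{x})$, where $\mathbf{x}$ is a non-empty list of variables. Relation symbols may be repeated. The size $|Q|$ is the total length of these lists. The variables of $Q$ are $X=\{x_1,\dots,x_n\}$, given with an order $x_1\prec\dots\prec x_n$. A database $\db$ has domain $D=\{0,\dots,|D|-1\}$, and its size $|\db|$ is $|D|$ plus the number of its tuples. We assume $|Q|,|D|\geq2$. For an atom $a$ of the form $R(\mathbf{x})$ or $\neg R(\mathbf{x})$, we denote by $\var(a)$ its variables and by $R_a$ the set of tuples on $\var(a)$ that send $\mathbf{x}$ into the relation $R^{\db}$. An \emph{answer} is a tuple $\tau\in D^X$ such that $\tau|_{\var(a)}\in R_a$ holds for every positive atom $a$ and for no negative atom $a$. Answers are sorted lexicographically, $x_1$ being the most significant variable.

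Until Section~\ref{sec:selfjoins}, we add to the query one positive atom $\Dom(x)$ per variable $x$, interpreted by $D$. This does not change the answers, and $|Q|$ still denotes the original size. We let $P$ be the set of positive atoms, including the new ones, and $r\geq1$ their maximal number of variables. There are at most $2|Q|$ atoms. We set
\begin{equation}\label{eq:NT}
  N=\sum_a|R_a|,\qquad
  T=\sum_{a\in P}3^{|\var(a)|}|R_a|+\sum_{a\notin P}(|\var(a)|+1)|R_a| ,
\end{equation}
so that $N\leq2|Q||\db|$ and $T\leq(3^r+3)|Q||\db|\leq3^{r+1}|Q||\db|$.

\paragraph{Covers.}
Let $W$ be a set of variables and $A$ a set of atoms. A \emph{fractional cover} of $W$ by $A$ is a family of weights $\lambda_a\geq0$, for $a\in A$, such that the atoms containing any given $x\in W$ have total weight at least $1$. The least possible value of $\sum_a\lambda_a$ is denoted by $\rho^*(W,A)$, and by $\rho(W,A)$ if weights must be integers. Consider a positive join query whose relations have at most $|\db|$ tuples and whose variables have a fractional cover of weight $s\geq1$. It has at most $|\db|^s$ answers, which is the \emph{AGM bound}~\cite{GM14,AGM13}. These answers can be listed in time $\bigot(|\db|^s)$ times a fixed polynomial in the size of the query~\cite{NPRR18}.

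\paragraph{Widths.}
Let $A\supseteq P$ be a set of atoms and $i\in[n]$. Link two atoms of $A$ if they share a variable among $x_i,\dots,x_n$. We denote by $K_i(A)$ the connected component of $\Dom(x_i)$, and we call
\[
  B_i(A)=\var(K_i(A))\cap\{x_1,\dots,x_i\}
\]
the \emph{bag} of $x_i$ in $A$. Both sets grow with $A$, and $K_i(P\cup K_i(A))=K_i(A)$. We define
\[
  k=\max_{i,\ A\supseteq P}\rho^*(B_i(A),A),\qquad
  h=\max_{i,\ A\supseteq P}\rho(B_i(A),A),\qquad
  k^+=\max_{i}\rho^*(B_i(P),P).
\]
Thus $1\leq k^+\leq k\leq h$. By \cite[Lemma~5.6]{CCIS26}, $B_i(A)$ is the neighbourhood of $x_i$ once $x_n,\dots,x_{i+1}$ have been eliminated from the hypergraph of $A$. Unary edges do not affect the widths. Hence $k$ and $h$ are the \emph{signed fractional hyperorder width} $\mathsf{sfhow}(H(Q),\succ)$ and the \emph{signed hyperorder width} $\mathsf{show}(H(Q),\succ)$ of that paper, and $k^+$ is the fractional width of the positive part.

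\paragraph{The decomposition of the positive part.}
Let $C_i=B_i(P)$. A positive atom whose last variable is $x_i$ has all its variables in $C_i$. If $C_i\neq\{x_i\}$, we define the \emph{parent} of $i$ as the index $l$ of the last variable of $C_i\setminus\{x_i\}$. Then $K_i(P)\subseteq K_l(P)$, so $C_i\setminus\{x_i\}\subseteq C_l$. Linking the roots of this forest gives a tree on $[n]$ in which the nodes $i$ with $x\in C_i$ form a non-empty connected set, for every variable $x$. This is the usual tree decomposition associated with an elimination order. We call it the \emph{positive tree}.

\section{Direct access and residual queries}\label{sec:algo}

In this section, we present the variant of the algorithm of~\cite{CCIS26} that we analyse. It assigns the variables bit by bit, splits what is left of the query into independent parts, and caches these parts.

Let $b=\lceil\log_2|D|\rceil$. We write values on $b$ bits, most significant bit first, and assignments of $X$ as words of $nb$ bits. The order on answers is then the lexicographical order on words. The atoms $\Dom(x)$ exclude the words that encode a value outside $D$.

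A \emph{prefix} is a word $w$ of length at most $nb$, seen as an assignment of the first $|w|$ bits. It is \emph{viable} if it extends to an assignment satisfying all the positive atoms. An atom $a$ is \emph{live} at $w$ if some tuple of $R_a$ agrees with $w$. Positive atoms are live at every viable prefix, and a negative atom that is not live is satisfied by every extension. A variable is \emph{open} at $w$ if at least one of its bits is unassigned.

Let $w$ be viable. Take the live atoms that have an open variable, and link two of them if they share an open variable. If $K$ is a connected component and $\sigma$ is the restriction of $w$ to the bits of $\var(K)$, we call $\kappa=(K,\sigma)$ a \emph{residual query} of $w$, or simply a \emph{residual}. Its \emph{open bits} are the bits of $\var(K)$ that $\sigma$ does not assign, and its \emph{position} is the index of the first one. A \emph{completion} of $\kappa$ is an assignment of its open bits which, together with $\sigma$, satisfies all the atoms of $K$. Thanks to the atoms $\Dom(x)$, the open bits of the residuals of $w$ partition the unassigned bits. A prefix has at most $n$ residuals.

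Many prefixes may share a residual. We denote by $M$ the maximum, over $j\in[nb]$, of the number of distinct residuals of position $j$, all viable prefixes taken together.

\begin{thm}\label{thm:algo}
Direct access for $Q$ and $\prec$ over $\db$ can be solved deterministically with preprocessing time $\bigot(\poly(|Q|)\cdot(|\db|^{k^+}+M))$ and access time $\bigo(\poly(n)\cdot\log|D|)$.
\end{thm}

The algorithm rests on the following recursive description of completions.

\begin{lem}\label{lem:rec}
Let $\kappa=(K,\sigma)$ be a residual of position $j$ of a viable prefix $w$.
\begin{enumerate}
\item $\kappa$ is a residual of every viable prefix of length less than $j$ that extends $w$.
\item Assume $|w|=j-1$ and let $c\in\{0,1\}$. If $wc$ is not viable, or if a negative atom of $K$ is live at $wc$ and has no open variable, then no completion of $\kappa$ starts with $c$. Otherwise, call \emph{$c$-children} of $\kappa$ the residuals of $wc$ whose atoms are in $K$. Their open bits partition those of $\kappa$ other than $j$, and the completions of $\kappa$ that start with $c$ are obtained by choosing independently one completion of each $c$-child.
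\end{enumerate}
\end{lem}

\begin{proof}
(1) The newly assigned bits do not belong to $\var(K)$. So the atoms of $K$ stay live and keep their open variables. Extending a prefix creates no live atom and no open variable, hence $K$ is still a component.

(2) Suppose that a completion starts with $c$. Take an extension of $w$ satisfying $P$ and overwrite the open bits of $\kappa$ with this completion. Positive atoms outside $K$ involve none of these bits, so the result still satisfies $P$, and $wc$ is viable. Moreover, a live negative atom with no open variable is violated, so $K$ contains no such atom at $wc$. This proves the first claim.

In the remaining case, by (1), the residuals of $wc$ are the $c$-children and the residuals of $w$ other than $\kappa$. This gives the partition of the open bits. An atom of $K$ that lies in no child is either negative and not live at $wc$, or positive, live and fully assigned. It is therefore satisfied by every extension of $wc$, and the claim follows.
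\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:algo}]
\emph{Testing prefixes.} We store each $R_a$ in a binary trie, with bits in the global order. Liveness can then be tested in time $\bigo(nb)$. For viability, we use the classical semi-join method of Yannakakis~\cite{Yan81} on the positive tree. For each $i$, we compute the join $J_i$ of the projections on $C_i$ of all the relations $R_a$ with $a\in P$. Then, for $i=n,\dots,1$, if $i$ has a parent $l$, we delete from $J_l$ the tuples that agree with no tuple of $J_i$. This takes time $\bigot(\poly(|Q|)|\db|^{k^+})$, and no restriction of an assignment satisfying $P$ is deleted.

If some $J_i$ is empty, then $Q$ has no answer and we stop. Otherwise, $w$ is viable if and only if it agrees with a tuple of $J_i$ for each $x_i$ of which it assigns a bit. Indeed, such a prefix can be extended one variable at a time, because $C_i\setminus\{x_i\}$ is empty or contained in the bag of the parent of $i$. Storing the $J_i$ in tries, we can test viability in time $\poly(|Q|,b)$.

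\emph{Preprocessing.} Let $\cnt_c(\kappa)$ be the number of completions of $\kappa$ that start with $c$, and let $\cnt(\kappa)=\cnt_0(\kappa)+\cnt_1(\kappa)$. We use a recursive procedure which receives a residual $\kappa$ together with a viable prefix $w$ of which it is a residual. If $\kappa$ is in the cache, the procedure returns at once. Otherwise, it extends $w$ bit by bit into a viable prefix of length $j-1$, where $j$ is the position of $\kappa$. For both values of $c$, it applies Lemma~\ref{lem:rec}: either $\cnt_c(\kappa)=0$, or it processes the $c$-children with the prefix $wc$ and multiplies their counts. It then stores in the cache the position of $\kappa$, the two counts and pointers to the children. Children have larger positions, so the recursion terminates.

We run the procedure on the residuals of the empty prefix. The cache is a trie indexed by encodings of residuals, which have $\bigo(|Q|b)$ bits. At most $nbM$ residuals are processed, each in time $\poly(|Q|,b)$.

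\emph{Access.} We maintain a prefix $u$, an index $\ell$ and a list of cached residuals whose open bits partition the bits after $u$. The invariant is that the answers extending $u$ are obtained by choosing independently one completion of each residual of the list, and that we look for the $\ell$-th of these answers. We start with the empty prefix and its residuals, and we fail if $\ell$ exceeds the product of their counts.

At each step, let $\kappa$ be the member of the list of position $|u|+1$. The number of answers extending $u0$ is
\[
  z=\cnt_0(\kappa)\prod_{\kappa'\neq\kappa}\cnt(\kappa'),
\]
where $\kappa'$ ranges over the list. If $\ell\leq z$, we set $c=0$. Otherwise, we set $c=1$ and subtract $z$ from $\ell$. In both cases $\cnt_c(\kappa)>0$, so the $c$-children of $\kappa$ have been stored. We append $c$ to $u$ and replace $\kappa$ by these children, which preserves the invariant by Lemma~\ref{lem:rec}.

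There are $nb$ steps. The unassigned bits of a variable all belong to the same member of the list, so the list has at most $n$ members. Counts are at most $2^{nb}$ and fit in $\bigo(n)$ words. Hence a step takes time $\poly(n)$.
\end{proof}

\section{Counting residual queries}\label{sec:count}

This section contains the main technical result of the paper.

\begin{thm}\label{thm:count}
Let $d=\lfloor k\rfloor$, let $m^-$ be the number of negative atoms, and let $N$ and $T$ be as in~\eqref{eq:NT}. Then:
\begin{enumerate}
\item[(a)] $M\leq T^k$;
\item[(b)] $M\leq(n+1)^{d^2+d}\,N^{k+dk^+}$;
\item[(c)] $M\leq(2|Q|)^{L}N^{(1+\varepsilon)k}$ for every $0<\varepsilon\leq1$, where $L=\lceil8k\varepsilon^{-2}\ln(2n)\rceil$;
\item[(d)] $M\leq(2|Q|N)^h$ and $M\leq2^{m^-}|\db|^k$.
\end{enumerate}
\end{thm}

For the whole section, we fix a position $j$. Let $x_i$ be the variable to which bit $j$ belongs, and let $U=\{x_1,\dots,x_i\}$. We write $K(A)$ and $B(A)$ for $K_i(A)$ and $B_i(A)$.

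Let $\Gamma$ be the set of words of at most $b$ bits. We read a prefix of length $j-1$ as a tuple $\tau\in\Gamma^U$, where $\tau(x_i)$ is the possibly empty word formed by the assigned bits of $x_i$. For an atom $a$, let $e_a=\var(a)\cap U$. Let $R'_a$ be the projection of $R_a$ on $e_a$, with the values of $x_i$ truncated in the same way. Then $|R'_a|\leq|R_a|$, and $a$ is live at $\tau$ if and only if $\tau|_{e_a}\in R'_a$. For any tuple $\alpha$ on $U$, we set
\[
  A_\alpha=P\cup\{a\notin P\mid\alpha|_{e_a}\in R'_a\}.
\]
If $\tau$ is viable, then $A_\tau$ is its set of live atoms, and its residual of position $j$ is $(K(A_\tau),\tau|_{B(A_\tau)})$. By Lemma~\ref{lem:rec}(1), every residual of position $j$ has this form. We pick one viable $\tau$ for each of them and call $\Sigma$ the set of these representatives. We have to bound $|\Sigma|$.

\subsection{An AGM bound with varying covers}

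The AGM bound applies to tuples that are all covered by the same atoms, while here the available atoms $A_\tau$ depend on $\tau$. The following lemma deals with this difficulty. It is the guarantee for the logarithmic loss of the specialists algorithm of~\cite{FSSW97}, where each tuple is a specialist that predicts only on its own variables. We include the short proof.

A \emph{sequential distribution} on $\Delta^V$, where $V$ is an ordered set of variables, gives a distribution for the value of $x$ for each $x\in V$ and each assignment of the earlier variables. For $\alpha\in\Delta^V$, we denote by $\pi_x(\alpha)$ the probability it gives to $\alpha(x)$ after the earlier values of $\alpha$. The product $\pi(\alpha)=\prod_{x\in V}\pi_x(\alpha)$ is a probability distribution on $\Delta^V$.

\begin{lem}\label{lem:specialists}
Let $\Delta$ be a finite non-empty set, and let $\mathcal{T}$ be a set of at most $p$ tuples with values in $\Delta$, each defined on a subset of $V$. There is a sequential distribution on $\Delta^V$ such that
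\[
  \prod_{x\in\var(t)}\pi_x(\alpha)\geq\frac1p
\]
for every $t\in\mathcal{T}$ and every $\alpha\in\Delta^V$ that extends $t$.
\end{lem}

\begin{proof}
Every tuple starts with weight $1$. When we reach $x$, let $\omega_v$ be the total weight of the tuples $t$ with $t(x)=v$, and let $\omega=\sum_v\omega_v$. The value $v$ has probability $\omega_v/\omega$, or $1/|\Delta|$ if $\omega=0$. Once the value $v$ of $x$ is known, the tuples of positive weight with $t(x)=v$ have their weight multiplied by $\omega/\omega_v$. The tuples that give another value to $x$ get weight $0$, and those not defined on $x$ keep their weight.

The total weight never increases, so every weight is at most $p$. If $\alpha$ extends $t$, then the weight of $t$ stays positive along $\alpha$ and ends at $\prod_{x\in\var(t)}1/\pi_x(\alpha)$.
\end{proof}

We combine this lemma with a simple inequality. If $\lambda$ is a fractional cover of $S\subseteq V \subseteq U$ by $A$, then, since $\pi_x(\alpha)\leq1$,
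\begin{equation}\label{eq:cover}
  \prod_{x\in S}\pi_x(\alpha)\ \geq\ \prod_{a\in A}\Big(\prod_{x\in e_a\cap S}\pi_x(\alpha)\Big)^{\lambda_a}.
\end{equation}
The distribution does not depend on $\lambda$, so we may choose the cover after seeing $\alpha$.

\begin{lem}\label{lem:containers}
Let $\mathcal{W}$ be a family of subsets of $U$ and let $s\geq0$. Assume that for every set of atoms $A\supseteq P$, some $W\in\mathcal{W}$ satisfies $B(A)\subseteq W$ and $\rho^*(W,A)\leq s$. Then $|\Sigma|\leq|\mathcal{W}|\cdot N^s$.
\end{lem}

\begin{proof}
Fix $W\in\mathcal{W}$, and let $\Sigma_W$ be the set of $\tau\in\Sigma$ with $B(A_\tau)\subseteq W$ and $\rho^*(W,A_\tau)\leq s$. It suffices to show that $|\Sigma_W|\leq N^s$.

Suppose that $\tau,\tau'\in\Sigma_W$ agree on $W$. Every $a\in K(A_\tau)$ has $e_a\subseteq W$ and is therefore live at $\tau'$. So $K(A_\tau)\subseteq K(A_{\tau'})$, and equality holds by symmetry. Hence $\tau$ and $\tau'$ represent the same residual, and $\tau=\tau'$. The restrictions $\tau|_W$ for $\tau\in\Sigma_W$ are thus pairwise distinct.

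Apply Lemma~\ref{lem:specialists} with $V=W$, $\Delta=\Gamma$ and $p=N$ to the restrictions to $W$ of the tuples of all the relations $R'_a$. For $\tau\in\Sigma_W$ and $a\in A_\tau$, the tuple $\tau|_{e_a\cap W}$ is one of them. By~\eqref{eq:cover}, we get $\pi(\tau|_W)\geq N^{-s}$. These probabilities add up to at most $1$.
\end{proof}

\subsection{Positive atoms of small arity}

Lemma~\ref{lem:containers} pays for the number of sets $W$. To prove Theorem~\ref{thm:count}(a), we avoid this cost by using one distribution for all bags. A random tuple yields a given residual $(K,\sigma)$ when it agrees with $\sigma$ and no atom adjacent to $K$ is live. We ensure the second condition by writing a fresh symbol $\bot$ in such atoms, but only at the last possible moment. An atom on which we intervene then differs from one of its tuples in a single variable. It can thus take part in a fractional cover, which pays for $\sigma$ and for all the interventions together.

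\begin{proof}[Proof of Theorem~\ref{thm:count}(a)]
Let $\Delta=\Gamma\cup\{\bot\}$. We put the following tuples in $\mathcal{T}$:
\begin{itemize}
\item for every negative atom $a$ and $t\in R'_a$, the tuple $t$ and the tuples obtained from it by replacing one value with $\bot$;
\item for every positive atom $a$ and $t\in R'_a$, the tuples obtained from $t$ by keeping each entry, deleting it, or replacing its value with $\bot$.
\end{itemize}
There are at most $T$ such tuples. Let $\pi$ be the distribution on $\Delta^U$ given by Lemma~\ref{lem:specialists} for the order $\prec$.

Fix $\tau\in\Sigma$, and write $K=K(A_\tau)$, $B=B(A_\tau)$ and $\sigma=\tau|_B$. Consider the event
\[
  E_\tau=\{\alpha\in\Delta^U\mid K(A_\alpha)=K\text{ and }\alpha|_B=\sigma\}.
\]
Since $K$ determines $B$, these events are pairwise disjoint when $\tau$ ranges over $\Sigma$. It is enough to prove that $\pi(E_\tau)\geq T^{-k}$.

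Let $\partial K$ be the set of atoms outside $K$ that share a variable among $x_i,\dots,x_n$ with an atom of $K$. They do not belong to $A_\tau$, and in particular they are negative. We define a second distribution $q$ on $\Delta^U$ by choosing the values in the order $\prec$ as follows.
\begin{enumerate}
\item A variable $y\in B$ receives $\sigma(y)$.
\item A variable $y\notin B$ is \emph{critical} if there are $a\in\partial K$ and $t\in R'_a$ such that $y$ is the last variable of $e_a\setminus B$, and $t$ agrees both with $\sigma$ and with the values chosen so far. A critical variable receives $\bot$.
\item Any other variable is drawn as in $\pi$, given the values chosen so far.
\end{enumerate}
Fix $\alpha$ with $q(\alpha)>0$. Let $Y$ be the set of variables that are critical along $\alpha$, and let $S=B\cup Y$. By construction,
\begin{equation}\label{eq:ratio}
  \pi(\alpha)=q(\alpha)\prod_{x\in S}\pi_x(\alpha).
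\end{equation}

We first check that $\alpha\in E_\tau$. We have $\alpha|_B=\sigma$, and $e_a\subseteq B$ for all $a\in K$. Hence $K\subseteq A_\alpha$. Suppose that $t=\alpha|_{e_a}$ belongs to $R'_a$ for some $a\in\partial K$. If $e_a\subseteq B$, then $a\in A_\tau$, a contradiction. Otherwise, $a$ and $t$ make the last variable $y$ of $e_a\setminus B$ critical. Then $t(y)=\bot$, which is impossible in $R'_a$. So $A_\alpha$ contains no atom of $\partial K$, and $K(A_\alpha)=K$.

We now bound the product in~\eqref{eq:ratio}. For each $y\in Y$, choose an atom $a_y$ and a tuple $t_y$ that make $y$ critical, and let
\[
  A=P\cup K\cup\{a_y\mid y\in Y\}.
\]
Each $a_y$ is linked to $K$, so $S\subseteq B(A)$. By definition of $k$, the set $S$ has a fractional cover by $A$ of weight at most $k$. We claim that for each $a\in A$, the tuple $\alpha$ extends a member of $\mathcal{T}$ that is defined on all of $e_a\cap S$.
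\begin{itemize}
\item If $a$ is a negative atom of $K$, take $\sigma|_{e_a}\in R'_a$.
\item If $a=a_y$, then every variable of $e_a$ other than $y$ lies in $B$ or comes before $y$. On these variables, $t_y$ agrees with $\alpha$. So $\alpha|_{e_a}$ is $t_y$ with the value of $y$ replaced by $\bot$, which is in $\mathcal{T}$.
\item If $a$ is positive, then $\tau|_{e_a}\in R'_a$. We obtain $\alpha|_{e_a\cap S}$ from it by deleting the entries outside $S$ and writing $\bot$ on $Y$.
\end{itemize}
By Lemma~\ref{lem:specialists}, $\prod_{x\in e_a\cap S}\pi_x(\alpha)\geq1/T$ for every $a\in A$. Now \eqref{eq:cover} and \eqref{eq:ratio} give $\pi(\alpha)\geq q(\alpha)T^{-k}$. Summing over the support of $q$ yields $\pi(E_\tau)\geq T^{-k}$.
\end{proof}

\subsection{Positive atoms of unbounded arity}

With large positive atoms, there can be exponentially many bags. For instance, the query $R(x_1,\dots,x_{n-1})\wedge\bigwedge_{l<n}\neg S_l(x_l,x_n)$ has $k\leq2$, and every set containing $x_n$ is a bag of $x_n$. We show that this is the only kind of obstacle. There are polynomially many sets such that every bag is contained in one of them and differs from it only inside $d=\lfloor k\rfloor$ bags of the positive tree.

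For $Z\subseteq U$, let $W_Z$ be the union of all the bags $B(A)$, for $A\supseteq P$, that are disjoint from $Z$. Thus $W_Z\cap Z=\emptyset$, and $W_Z$ shrinks when $Z$ grows.

\begin{lem}\label{lem:tree}
For every $A\supseteq P$, there are $Z\subseteq U$ and $I\subseteq[n]$ with $|Z|\leq d^2+d$ and $|I|\leq d$ such that
\[
  B(A)\ \subseteq\ W_Z\ \subseteq\ B(A)\cup\bigcup_{l\in I}C_l .
\]
\end{lem}

The proof relies on the next lemma. We say that subsets of $U$ are \emph{separated} if they are pairwise disjoint and no positive atom meets two of them.

\begin{lem}\label{lem:separated}
If $S_1,\dots,S_p\subseteq U$ are separated, then there is $Z\subseteq S_1\cup\dots\cup S_p$ with $|Z|\leq d$ such that $W_Z$ meets at most $d$ of these sets.
\end{lem}

\begin{proof}
Consider the subsets $Z$ of $S_1\cup\dots\cup S_p$ that have at most one element in each $S_l$. Choose one that minimises $|W_Z|$ and, subject to this, $|Z|$.

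We first show that $|Z|\leq d$. For each $z\in Z$, we have $W_{Z\setminus\{z\}}\neq W_Z$. So there is $A_z\supseteq P$ with $B(A_z)\cap Z=\{z\}$. Let $A=P\cup\bigcup_{z\in Z}K(A_z)$. Then $Z\subseteq B(A)$. An atom of $K(A_z)$ contains no element of $Z$ except possibly $z$. A positive atom contains at most one element of $Z$, because the sets are separated. Hence $|Z|\leq\rho^*(B(A),A)\leq k$.

Now let $S_l$ be disjoint from $Z$. If some $y$ belonged to $W_Z\cap S_l$, then $Z\cup\{y\}$ would be an admissible choice with $W_{Z\cup\{y\}}\subseteq W_Z\setminus\{y\}$, a contradiction. So $W_Z$ only meets sets that meet $Z$, and there are at most $d$ of them.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tree}]
Write $B=B(A)$. We call $S\subseteq U\setminus B$ \emph{avoidable} if $W_Z\cap S=\emptyset$ for some $Z\subseteq U\setminus B$ with $|Z|\leq d$. The empty set is avoidable. By Lemma~\ref{lem:separated}, among $d+1$ separated subsets of $U\setminus B$, at least one is avoidable.

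For a set $\Theta$ of nodes of the positive tree, let $S(\Theta)$ be the set of $x\in U\setminus B$ such that all the nodes $l$ with $x\in C_l$ belong to $\Theta$. Every positive atom is contained in some $C_l$. Therefore pairwise disjoint sets of nodes yield separated sets of variables.

We now use the standard greedy argument for packing and hitting subtrees of a tree. Root the positive tree, and let $\Theta$ initially contain all its nodes. For $u\in\Theta$, let $\Theta_u$ consist of $u$ and its descendants in the current set $\Theta$. As long as $S(\Theta)$ is not avoidable, we choose a deepest $u\in\Theta$ such that $S(\Theta_u)$ is not avoidable, we \emph{mark} $u$, and we remove $\Theta_u$ from $\Theta$. Such a node exists because a non-empty $\Theta$ contains the root. The removed sets are pairwise disjoint and none of them yields an avoidable set. So the set $I$ of marked nodes has size at most $d$.

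The unmarked nodes are partitioned into the following parts: the final set $\Theta$, and the sets $\Theta_v$, where $v\in\Theta$ is a child of a node $u$ at the time $u$ is marked. By construction, each part yields an avoidable set. Call these separated sets $S_1,\dots,S_p$. Two adjacent unmarked nodes lie in the same part, and the nodes whose bags contain a given variable are connected. Hence every variable of $U\setminus B$ lies in $\bigcup_{l\in I}C_l$ or in one of $S_1,\dots,S_p$.

Lemma~\ref{lem:separated} gives $Z_0\subseteq U\setminus B$ with $|Z_0|\leq d$ such that $W_{Z_0}$ meets at most $d$ of the sets $S_1,\dots,S_p$. For each set that it meets, we add to $Z_0$ at most $d$ variables witnessing that this set is avoidable. The resulting set $Z$ has size at most $d+d^2$, and $W_Z$ meets none of $S_1,\dots,S_p$. This gives the second inclusion. The first one holds because $Z\cap B=\emptyset$.
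\end{proof}

We can now finish the proof of Theorem~\ref{thm:count}.

\begin{proof}[Proof of Theorem~\ref{thm:count}(b), (c) and (d)]
(b) Let $\mathcal{W}=\{W_Z\mid|Z|\leq d^2+d\}$, which has at most $(n+1)^{d^2+d}$ members. For $A\supseteq P$, the set $W_Z$ of Lemma~\ref{lem:tree} contains $B(A)$ and satisfies
\[
  \rho^*(W_Z,A)\leq\rho^*(B(A),A)+\sum_{l\in I}\rho^*(C_l,P)\leq k+dk^+ .
\]
We conclude by Lemma~\ref{lem:containers}.

(c) We sparsify the cover by sampling, as in~\cite{Alt94,LY94}. With each sequence of $L$ atoms, we associate the set of variables of $U$ that occur in at least $L/((1+\varepsilon)k)$ of its terms. These sets form a family $\mathcal{W}$ of size at most $(2|Q|)^L$. Given $A\supseteq P$, draw $L$ atoms of $A$ independently, with probabilities proportional to an optimal fractional cover of $B(A)$, and let $W$ be the associated set. Giving weight $(1+\varepsilon)k/L$ to each draw shows that $\rho^*(W,A)\leq(1+\varepsilon)k$.

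A given $x\in B(A)$ occurs in each draw with probability at least $1/k$. The Chernoff bound, with relative deviation $\varepsilon/(1+\varepsilon)\geq\varepsilon/2$, shows that $x\notin W$ with probability at most $\exp(-\varepsilon^2L/(8k))\leq1/(2n)$. So $B(A)\subseteq W$ for some outcome, and Lemma~\ref{lem:containers} applies.

(d) These two bounds correspond to the analysis of~\cite{CCIS26}. For the first one, apply Lemma~\ref{lem:containers} with $s=h$ to the at most $(2|Q|)^h$ sets $e_{a_1}\cup\dots\cup e_{a_h}$. For the second one, note that $K=K(A_\tau)$ equals $K(P\cup K)$. It is thus determined by its negative atoms and takes at most $2^{m^-}$ values. Once $K$ is fixed, so is $B=B(P\cup K)$. The tuple $\tau|_B$ then belongs to the join of the projections on $B$ of the relations $R'_a$ for $a\in P\cup K$. By the AGM bound, this join has at most $|\db|^k$ tuples.
\end{proof}

\section{Complexity of direct access for signed queries}\label{sec:results}

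We now put the two previous sections together.

\begin{thm}\label{thm:main}
There is a deterministic algorithm which, given a signed join query $Q$, an order $\prec$ on its variables and a database $\db$ on domain $D$, solves direct access for the lexicographical order with access time $\bigo(\poly(|Q|)\cdot\log|D|)$. Let $k=\mathsf{sfhow}(H(Q),\succ)$, $h=\mathsf{show}(H(Q),\succ)$, and let $k^+\leq k$ be the fractional width of the positive part. The preprocessing time satisfies all the following bounds:
\begin{enumerate}
\item[(a)] $\bigot\big(\poly(|Q|)\cdot(3^{r+1}|Q||\db|)^k\big)$, where $r\geq1$ bounds the arity of the positive atoms;
\item[(b)] $\bigot\big(|Q|^{\bigo(k^2)}\cdot|\db|^{k+\lfloor k\rfloor k^+}\big)$;
\item[(c)] $\bigot\big(|Q|^{\bigo(k\varepsilon^{-2}\log|Q|)}\cdot|\db|^{(1+\varepsilon)k}\big)$, for every $0<\varepsilon\leq1$;
\item[(d)] $\bigot\big(\poly_h(|Q|)\cdot|\db|^h\big)$ and $\bigot\big(2^{m^-}\poly(|Q|)\cdot|\db|^k\big)$, where $m^-$ is the number of negative atoms.
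\end{enumerate}
In particular, the preprocessing is polynomial in combined complexity on every class of queries and orders of bounded signed fractional hyperorder width.
\end{thm}

\begin{proof}
We use the algorithm of Theorem~\ref{thm:algo} and bound $M$ by Theorem~\ref{thm:count}, with $N\leq2|Q||\db|$ and $T\leq3^{r+1}|Q||\db|$. The term $|\db|^{k^+}$ is absorbed in each bound, since $k^+\leq k\leq h$.
\end{proof}

The algorithm never computes $k$ or $h$, and the distributions and families of Section~\ref{sec:count} only appear in its analysis. The next example shows that the last statement of the theorem does not follow from~\eqref{eq:old}.

\begin{exa}
We start from a hypergraph of Grohe and Marx~\cite{GM14}. Take a variable $x_J$ for every subset $J\subseteq[2t]$ of size $t$, and one more variable $y$, which comes last in the order. For $l\in[2t]$, take a positive atom $R_l$ on $\{x_J\mid l\in J\}$. Add the negative atoms $\neg S_J(x_J,y)$ for all $J$.

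Weight $1/t$ on each $R_l$ and weight $1$ on $\Dom(y)$ cover all the variables, so $k\leq3$. When all atoms are present, the bag of $y$ contains every $x_J$. The variables $x_J$ of any one atom are contained in some $R_l$, and any $t$ atoms $R_l$ miss some $x_J$. So $h>t=\Omega(\log|Q|)$. As there are $\binom{2t}{t}$ negative atoms, both bounds in~\eqref{eq:old} are superpolynomial, while Theorem~\ref{thm:main}(b) is polynomial.
\end{exa}

\paragraph{Conjunctive queries.}
A signed \emph{conjunctive} query is a signed join query with a set of \emph{free} variables, on which its answers are projected. Projections can be handled as in~\cite[Section~6]{CCIS26}, provided that the free variables come first.

\begin{cor}
Theorem~\ref{thm:main} also holds for signed conjunctive queries whose free variables form an initial segment of $\prec$.
\end{cor}

\begin{proof}
We let $\cnt(\kappa)$ count the distinct restrictions of the completions of $\kappa$ to the bits of free variables. If the position of $\kappa$ belongs to a free variable, the recurrence is unchanged. Otherwise, no open bit of $\kappa$ belongs to a free variable, and we replace the value given by the recurrence with its minimum with $1$. The access procedure stops after the last bit of the last free variable.
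\end{proof}

\section{Signed join queries with self-joins}\label{sec:selfjoins}

Theorem~\ref{thm:main} allows self-joins but does not exploit them. In this section, we show that in data complexity there is nothing to exploit, apart from an explicit contradiction.

The query $Q$ and the order are now fixed, and we no longer add the atoms $\Dom(x)$. Let $Q^+$ be the set of positive atoms of $Q$, and $Q^-$ the set of its negative atoms with the negation removed. If $Q^+\cap Q^-\neq\emptyset$, then $Q$ never has an answer. Otherwise, a \emph{positive version} of $Q$ is a set $F$ with $Q^+\subseteq F\subseteq Q^+\cup Q^-$. We read it as a positive join query on $X$, in which a variable that occurs in no atom ranges over the domain. We write $Q^{\sjf}$ and $F^{\sjf}$ for the self-join free queries obtained by giving its own relation symbol to each atom. For a real number $c\geq1$, we call a query \emph{$c$-tractable} if it has direct access for $\prec$ with preprocessing time $\bigo(|\db|^c\polylog|\db|)$ and access time $\bigo(\polylog|\db|)$.

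\begin{thm}\label{thm:selfjoins}
Let $Q$ be a fixed signed join query with $Q^+\cap Q^-=\emptyset$, let $\prec$ be an order on its variables, and let $c\geq1$. The following are equivalent:
\begin{enumerate}
\item $Q$ is $c$-tractable;
\item $F^{\sjf}$ is $c$-tractable for every positive version $F$ of $Q$;
\item $Q^{\sjf}$ is $c$-tractable.
\end{enumerate}
\end{thm}

The equivalence of (2) and (3) is known from \cite[Theorem~3.5]{CCIS26}, and the case $Q^-=\emptyset$ from \cite[Section~6]{BCM}. As in the latter work, we go through counting and colour values by variables, a technique also used in~\cite{DJ04}. Extracting one term from a linear combination of homomorphism counts is in the spirit of~\cite{CDM17}. What has to be checked for signed queries is that the terms produced by negation do not cancel each other.

\begin{proof}
A \emph{prefix count} is specified by $i\in[n]$ and values $v_1,\dots,v_i$. It is the number of answers with $x_l=v_l$ for all $l<i$ and $x_i\leq v_i$. These answers are consecutive, so a prefix count can be obtained by binary search with logarithmically many accesses. Conversely, an access can be answered with logarithmically many prefix counts, by one binary search per variable. We may thus reason on prefix counts.

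For (3)$\Rightarrow$(1), it suffices to copy relations. For (2)$\Rightarrow$(3), inclusion--exclusion shows that a prefix count of $Q^{\sjf}$ is the sum over $F$ of the same prefix count of $F^{\sjf}$, with sign $(-1)^{|F\setminus Q^+|}$.

We prove (1)$\Rightarrow$(2). Fix a positive version $F$ and a database $\mathbf{E}$ for $F^{\sjf}$ on domain $D$. Let $E_a\subseteq D^{\var(a)}$ be the relation of the atom $a\in F$. For $G\subseteq F$ and a non-empty $Y\subseteq X$, we define a database $\db_{G,Y}$ for $Q$. Its domain is $Y\times D$, ordered lexicographically. For every atom $a=R(y_1,\dots,y_p)$ in $G$ with $\var(a)\subseteq Y$, and every $t\in E_a$, we put in $R$ the tuple
\[
  \big((y_1,t(y_1)),\dots,(y_p,t(y_p))\big).
\]
There are no other tuples. This gives a constant number of databases of size at most $n|\mathbf{E}|$, and we run the preprocessing for $Q$ on each of them.

Let $i$ and $v_1,\dots,v_i$ specify a prefix count of $F^{\sjf}$ over $\mathbf{E}$, and let $z$ be its value. For $Y\supseteq\{x_1,\dots,x_i\}$, let $z(G,Y)$ be the number of answers of $Q$ over $\db_{G,Y}$ that send $x_l$ to $(x_l,v_l)$ for all $l<i$, and $x_i$ to some $(x_i,v)$ with $v\leq v_i$. These answers are consecutive, so logarithmically many accesses give $z(G,Y)$. We can therefore compute
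\[
  z^*=\sum_{G\subseteq F}\ \sum_{\{x_1,\dots,x_i\}\subseteq Y\subseteq X}(-1)^{|F\setminus G|+|X\setminus Y|}\,z(G,Y).
\]
We show that $z^*$ is a known non-zero multiple of $z$.

The database $\db_{G,Y}$ is the restriction of $\db_{G,X}$ to $Y\times D$. So a mapping from $X$ to $Y\times D$ is an answer over one of them if and only if it is an answer over the other. The alternating sum over $Y$ thus keeps exactly the answers over $\db_{G,X}$ whose first coordinates cover $X$. Such a mapping can be written in a unique way as $x\mapsto(f(x),\tau(f(x)))$, where $f$ is a permutation of $X$ and $\tau\in D^X$. The constraints on $x_1,\dots,x_i$ say that $f$ fixes these variables, that $\tau(x_l)=v_l$ for $l<i$, and that $\tau(x_i)\leq v_i$.

Fix such a pair $(f,\tau)$. For an atom $a$, let $f(a)$ be obtained by renaming its variables with $f$. Let $F_\tau$ be the set of $a\in F$ with $\tau|_{\var(a)}\in E_a$. The mapping makes $a\in Q^+\cup Q^-$ true in $\db_{G,X}$ if and only if $f(a)\in G\cap F_\tau$. Writing $\mathbf{1}[\cdot]$ for indicators and expanding the negations, the indicator that it is an answer of $Q$ is
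\[
  \sum_{F'}(-1)^{|F'\setminus Q^+|}\ \mathbf{1}[f(F')\subseteq G]\ \mathbf{1}[f(F')\subseteq F_\tau],
\]
where $F'$ ranges over the positive versions of $Q$. Here we used that $Q^+$ and $Q^-$ are disjoint. The alternating sum over $G\subseteq F$ turns $\mathbf{1}[f(F')\subseteq G]$ into $\mathbf{1}[f(F')=F]$. Since $f$ is a permutation, $f(F')=F$ implies $|F'|=|F|$. Hence all the remaining terms have the same sign. In these terms, the last indicator says that $\tau$ is an answer of $F^{\sjf}$. Summing over $(f,\tau)$, we get
\[
  z^*=(-1)^{|F\setminus Q^+|}\,g_i\,z,
\]
where $g_i$ is the number of pairs $(f,F')$ such that $f$ fixes $x_1,\dots,x_i$ and $f(F')=F$. This number depends only on $Q$, $F$ and $i$. It is positive, as witnessed by the identity and $F'=F$. So we recover $z$ by one division.
\end{proof}

\section{Conclusion and Future Work}

We have shown that bounded signed fractional hyperorder width is enough for direct access with polynomial preprocessing in combined complexity, and with an access time that is logarithmic in the size of the domain. When positive atoms have at most logarithmic arity, the exponent of the database is the width itself. We have also shown that self-joins make a fixed signed join query easier, beyond polylogarithmic factors, only if some atom occurs with both signs.

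The main remaining question is whether $M\leq\poly_k(|Q|)\cdot|\db|^k$ holds for positive atoms of any arity. The factor $3^r$ arises because a tuple of a positive atom must be told on which of its variables to make a prediction. Theorem~\ref{thm:count}(b) and~(c) remove this factor, but at the price of a larger exponent. It would also be interesting to know whether Theorem~\ref{thm:selfjoins} has an analogue for conjunctive queries, where projections allow self-joins to make atoms redundant.

\end{document}
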